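\documentclass[10pt,aps,pre,amsmath,amsfonts,amssymb,notitlepage,nofootinbib]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Optimal stability of ground states under non-convex excluded volume constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimization of a cost function on the $N$-dimensional sphere under $\alpha N$ Gaussian perceptron constraints with negative margin. For a quadratic cost, the replica method predicts a glass transition at an explicit density $\alpha_c$. We determine how much more stable the ground state can be made by changing the cost. Our lower bounds hold as $N\to\infty$ for every lower semicontinuous cost, convex or not, that is independent of the constraints. Below $\alpha_c$, the mean square displacement caused by one constraint is at least an explicit multiple of $1/(\alpha_c-\alpha)$, and the quadratic cost attains this bound exactly. Above $\alpha_c$, and as long as the problem is satisfiable, the ground state of every such cost moves macroscopically when a few constraints are removed. At density $(1+\tau)\alpha_c$ with $\tau$ small and fixed, removing a diverging but subextensive number of constraints moves it, with probability close to one, by at least $\tau/\ln^3(1/\tau)$ times the radius of the sphere. For the quadratic cost the displacement is $O(\tau)$, so the exponent is sharp. We also prove the conjecture that the minima of the quadratic cost are isostatic above $\alpha_c$.
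\end{abstract}

\maketitle

\section{Introduction}
A continuous constraint satisfaction problem in its satisfiable (SAT) phase has many solutions. A common way to select one is to minimize a cost function $H$ among them. In a classification task the constraints are the training data and $H$ is the regularizer. One would like the selected solution to be stable, in the sense that it changes little when a few constraints are added or removed.

Sclocchi and Urbani \cite{SU} studied this selection for the non-convex constraints of the perceptron with margin $\sigma<0$ \cite{FP,FPSUZ} and for the quadratic cost $\frac12\sum_i(x_i-1)^2$. Their replica symmetric solution becomes unstable at the density of constraints
\beq
\alpha_c=1/\Phi(\sigma),
\eeq
where $\Phi$ is the Gaussian distribution function. According to the replica method, the space of solutions is not yet glassy at this density. One may therefore hope that a better cost postpones the transition, or at least weakens the response below it. Other costs were left open in \cite{SU}.

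We show that there is essentially no room for such an improvement. We allow any lower semicontinuous cost that does not depend on the Gaussian constraints, and we obtain the following for $N\to\infty$.
\begin{itemize}
\item \emph{Below $\alpha_c$}: we find the exact minimum, over all costs, of the mean square response to one constraint. The quadratic cost attains it.
\item \emph{Above $\alpha_c$}: no cost has a ground state that can be accurately predicted when a diverging number of constraints is hidden.
\item \emph{Just above $\alpha_c$}: when this number is also $o(N)$, the smallest prediction error that a cost can achieve is linear in $\alpha-\alpha_c$, up to a logarithmic factor. The quadratic cost attains this order.
\end{itemize}

The closest rigorous work is that of Montanari, Zhong and Zhou \cite{MZZ}. They analyze a convex surrogate with a linear objective, whose threshold behaves as $1/\Phi(\sigma)$ for large $|\sigma|$. This describes one algorithm and does not constrain the ground states of other costs. Message passing and Lipschitz algorithms, whose outputs need not be ground states, are studied in \cite{ES,HSS}. The recent preprints \cite{OAI} treat the free energy and the jamming point of the perceptron without an external cost. Lower bounds that hold for a whole class of regularizers are known in regression \cite{CM,TYR}, where the class consists of convex functions. Here neither convexity nor replica symmetry is assumed.

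Our starting point is the cavity picture of the perceptron \cite{Me}, together with the relation between violated and essential constraints used in random sampling and scenario optimization \cite{GW,CC}. For a general cost an essential constraint need not be marginally satisfied, and Lemma~\ref{shift} replaces this property. An obstruction of a related flavor, for isolated solutions of the binary perceptron, is proved by other means in \cite{GHLS}.

\section{The model}
We rescale the sphere to have radius one. Let $\xi^1,\dots,\xi^M\in\R^N$ be independent standard Gaussian patterns, and let $\Xi$ be the matrix with these rows. The gaps are
\beq
h_\mu(x)=\xi^\mu\cdot x-\sigma .
\eeq
A unit vector is \emph{allowed} if all its gaps are nonnegative. Throughout, $\sigma<0$ is fixed and $M/N\to\alpha>0$. We write $Z$ for a standard Gaussian variable and $\gamma$ for its density, and we set
\beq
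p=\Phi(\sigma),\qquad \psi=\E(\sigma-Z)_+^2,\qquad \tau=\alpha p-1 .
\eeq
Integration by parts gives $\psi=p+\sigma\E(\sigma-Z)_+<p$.

A \emph{cost} is a real lower semicontinuous function $H$ on the sphere, chosen freely for each $N$ and independently of $\Xi$. The ground state $x_M$ is its allowed minimizer, with ties broken lexicographically. We put $x_M=0$ if nothing is allowed. The quadratic cost of \cite{SU} is $H=N(1-e\cdot x)$ with $e=(1,\dots,1)/\sqrt N$.

We denote by $x_{M-k}$ the ground state under the first $M-k$ constraints, and by $x^{(\mu)}$ the ground state without constraint $\mu$. The \emph{response} is
\beq
\Delta_N=N\,\E|x_M-x_{M-1}|^2 ,
\eeq
which is the mean square displacement in the normalization $|x|^2=N$ of \cite{SU}. A \emph{$k$-predictor} is a unit vector that depends only on the first $M-k$ patterns and on independent randomness. An example is $x_{M-k}$, replaced by any unit vector if it is zero. We write ``w.h.p.'' for ``with probability tending to one as $N\to\infty$''.

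\begin{theorem}\label{below}
Let $\alpha<\alpha_c$. Every sequence of costs satisfies
\beq
\liminf_{N\to\infty}\Delta_N\ \ge\ \frac{\psi}{1-\alpha p}.
\eeq
For the quadratic cost, $\Delta_N$ converges to the right-hand side.
\end{theorem}

\begin{theorem}\label{above}
Let $\alpha>\alpha_c$, let $H$ be any cost, and let $v$ be any $k$-predictor, with $1\le k\le M$.

(a) There are $r_0,c>0$, depending only on $\alpha$ and $\sigma$, such that $\PP(|x_M-v|\le r_0)\le5e^{-ck}$ for large $N$.

(b) There is $\tau_0=\tau_0(\sigma)>0$ such that, if $\tau\le\tau_0$ and $k\to\infty$, then
\beq
\limsup_{N\to\infty}\PP\Big(|x_M-v|\le\frac{\tau}{\ln^3(1/\tau)}\Big)\le\tau^6 .
\eeq
\end{theorem}

\begin{theorem}\label{quad}
Consider the quadratic cost.

(a) There are $\tau_0,K>0$, depending only on $\sigma$, such that for $0<\tau\le\tau_0$ and $k=o(N)$, w.h.p.\ the problem is SAT and $|x_M-x_{M-k}|\le K\tau$.

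(b) For every $\alpha>\alpha_c$, w.h.p.\ every local minimum on the allowed set has exactly $N-1$ zero gaps.
\end{theorem}

Theorem~\ref{above} is trivial in the unsatisfiable phase, and Theorem~\ref{quad}(a) shows that this phase begins strictly after $\alpha_c$. Theorem~\ref{quad}(b) is the isostaticity conjectured in \cite{SU}.

\subsection{Standard tools}
The letter $K$ denotes constants that may change from line to line. We use Gaussian concentration, Hoeffding's inequality with and without replacement, and the following three facts.

First, the norm of an $n\times n'$ standard Gaussian matrix exceeds $\sqrt n+\sqrt{n'}+s$ with probability at most $e^{-s^2/2}$. In particular $\|\Xi\|\le K\sqrt N$ with probability at least $1-e^{-N}$.

Second, let $x'$ be the ground state after $k$ patterns are resampled. The Efron--Stein inequality \cite{BLM}, applied conditionally on the other patterns, gives
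\beq
\E|x_M-x'|^2\le 2k\Delta_N/N. \label{ES}
\eeq

Third, we use Gordon's comparison \cite{Go,TOH}. Let $X\subset\R^N$ be compact, let $Y\subset\R^M$ be closed, and let $g\in\R^M$ and $g'\in\R^N$ be independent standard Gaussian vectors. Put
\beq
D=\min_{x\in X}\dist(\Xi x,Y),\qquad D'=\min_{x\in X}\big[\dist(|x|g,Y)+g'\cdot x\big]_+ . \label{Gordon}
\eeq
Then $\PP(D\le s)\le2\PP(D'\le s)$ for $s\ge0$. If $X$ and $Y$ are convex, then also $\PP(D>s)\le2\PP(D'>s)$. If $X$ is the unit sphere, then $\E D\ge\E\dist(g,Y)-\sqrt N$.

\section{The distribution of gaps}
The ground state is the first allowed point in a fixed order on the sphere. It therefore has a \emph{consistency} property: if the ground states of two instances are each allowed in the other instance, then they coincide. We deduce that when a predictor is accurate, the constraints it violates have small gaps in the ground state.

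\begin{lemma}\label{shift}
Let $J$ be a set of constraints and let $0<r<1$. Let $v$ be a unit vector that depends only on the patterns outside $J$ and on independent randomness. Condition on these data and on $a_j=h_j(v)$ for $j\in J$. If $a_j\le-2|\sigma|r^2$ for all $j\in J$, then for any $\delta_j>0$
\beq
\PP\big(|x_M-v|\le r,\ h_j(x_M)>\delta_j\ \ \forall j\in J\big)\le\exp\Big(-\sum_{j\in J}\frac{|a_j|\delta_j}{8r^2}\Big). \label{shifteq}
\eeq
\end{lemma}

\emph{Proof.} Write $\xi^j=(\sigma+a_j)v+g_j$. The $g_j$ are independent standard Gaussian vectors in $v^\perp$. A unit vector $y$ with $|y-v|\le r$ has the form $qv+w$, with $w\perp v$, $|w|\le r$ and $0\le1-q\le r^2/2$. Its gaps are
\beq
h_j(y)=qa_j+(1-q)|\sigma|+g_j\cdot w . \label{gap}
\eeq
By the assumption on $a_j$, this is at most $-|a_j|/4+g_j\cdot w$.

Split the event in Eq.~\eqref{shifteq} into cells according to the value $y$ of the ground state. Suppose that two points $g,\tilde g$ of the event satisfy $|g_j-\tilde g_j|\le\delta_j/r$ for all $j$. By Eq.~\eqref{gap}, the ground state of each is allowed for the other, so by consistency they lie in the same cell. Hence there are countably many cells. Moreover, the cells remain disjoint if each one is translated by a vector whose $j$th component has length at most $s_j=\delta_j/(2r)$.

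On the cell of $y$ we have $g_j\cdot\hat w\ge(\delta_j+|a_j|/4)/r$, where $\hat w=w/|w|$. Translate this cell by $g_j\mapsto g_j-s_j\hat w$. The Gaussian density is multiplied by
\[
\prod_j\exp\big(s_j\,g_j\cdot\hat w-s_j^2/2\big)\ \ge\ \prod_j\exp\big(|a_j|\delta_j/(8r^2)\big).
\]
The translated cells have total probability at most one, which proves the bound. $\square$

In the other direction, no configuration has many more than $N$ small gaps.

\begin{lemma}\label{count}
For every $\epsilon>0$ there is $\delta>0$ such that, for large $N$ and with probability at least $1-2e^{-N}$, no unit vector has $(1+\epsilon)N$ or more gaps in $[0,\delta]$.
\end{lemma}

\emph{Proof.} Assume $\|\Xi\|\le K\sqrt N$ and put $L=K\sqrt{2/\epsilon}$. Take a $\delta$-net of the sphere with at most $(3/\delta)^N$ points. Moving a unit vector to the nearest net point changes at most $\epsilon N/2$ gaps by more than $L\delta$. A counterexample therefore gives a net point with at least $(1+\epsilon/2)N$ gaps of modulus at most $(L+1)\delta$. This has probability at most $(3/\delta)^N2^M[(L+1)\delta]^{(1+\epsilon/2)N}$, which is below $e^{-N}$ for small $\delta$. $\square$

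\section{The replica symmetric phase}
In this section we prove Theorem~\ref{below}.

\subsection{The quadratic cost}
Define
\beq
F(\rho)=\rho^2-\alpha\E(\sigma-\rho Z)_+^2,\qquad\text{so that}\qquad F'(\rho)=2\rho\,[1-\alpha\Phi(\sigma/\rho)] . \label{F}
\eeq
The replica symmetric value of $e\cdot x$ found in \cite{SU} is $\sqrt{F(1)}$. The next lemma, valid for all $\alpha$, is a routine use of Gordon's comparison, of the kind made in \cite{St,MZZ}.

\begin{lemma}\label{RS}
Fix $m>0$. Each of the following holds with probability $1-e^{-\Omega(N)}$.

(i) If $m^2<F(\rho)$, some $x$ with nonnegative gaps has $|x|\le\rho$ and $e\cdot x\ge m$.

(ii) If $m^2>F$ on a compact set $I\subset(0,\infty)$, no $x$ with nonnegative gaps has $|x|\in I$ and $e\cdot x\ge m$.

(iii) If $\delta>0$ and $m^2>F(1)-\alpha\delta^3/2$, every allowed $x$ with $e\cdot x\ge m$ has fewer than $[\Phi(\sigma+2\delta)+\delta]M$ gaps in $[0,\delta]$.
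\end{lemma}

\emph{Proof.} Use Eq.~\eqref{Gordon} with $Y=[\sigma,\infty)^M$. We have $\dist(\rho g,Y)^2/N\to\rho^2-F(\rho)$. The minimum of $g'\cdot x/\sqrt N$ over $|x|=\rho$, $e\cdot x\ge m$ tends to $-\sqrt{\rho^2-m^2}$. Both limits are uniform for bounded $\rho\ge m$, and deviations have exponentially small probability. Thus $D'=0$ in case (i), where the sets are convex, and $D'>0$ in case (ii).

For (iii), restrict $Y$ to vectors with at least $[\Phi(\sigma+2\delta)+\delta]M$ entries in $[\sigma,\sigma+\delta]$. At least $\delta M/2$ of these entries have $g_\mu>\sigma+2\delta$. This adds at least $\delta^3M/2$ to $\dist(g,Y)^2$, so again $D'>0$. $\square$

Let $\alpha<\alpha_c$. Let $m_N(\rho)$ be the maximum of $e\cdot x$ over $|x|\le\rho$ with nonnegative gaps. The function $F$ increases on an interval $[0,\rho_1]$ with $\rho_1>1$, so Lemma~\ref{RS} gives $m_N(\rho)\to\sqrt{F(\rho)}$ for $\rho$ near $1$.

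A maximizer $x$ at $\rho=1$ satisfies the Karush-Kuhn-Tucker conditions $e=\lambda x-\sum_\mu f_\mu\xi^\mu$, with $\lambda,f_\mu\ge0$, $f_\mu h_\mu(x)=0$ and $\lambda(1-|x|)=0$. For every $y\in\R^N$ they give
\beq
e\cdot(x-y)=\lambda(1-x\cdot y)+\sum_\mu f_\mu h_\mu(y). \label{KKT}
\eeq
In particular $m_N(\rho)\le m_N(1)+\lambda(\rho-1)$. Taking $\rho$ on both sides of $1$ shows that
\beq
\lambda\to(1-\alpha p)/\sqrt{F(1)}>0,
\eeq
with exponentially small probability of deviation. Hence $|x|=1$, and by Eq.~\eqref{KKT} $x$ is the unique ground state.

Now put $x=x_{M-1}$ and $x'=x_M$, with multipliers $\lambda$ and $\lambda'$, and write $\xi=\xi^M$. Let $P$ be the projection onto the orthogonal complement of $x$ and of the patterns $\mu<M$ with $h_\mu(x)\le\delta$. Then $Pe=0$. Fix a small $\epsilon>0$. By Lemma~\ref{RS}(iii), for small $\delta$ the rank of $P$ is at least $(1-\alpha p-\epsilon)N$. Consider the trial point
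\beq
y=x+w,\qquad w=(\sigma-\xi\cdot x)_+\,\frac{P\xi}{|P\xi|^2}.
\eeq
Since $\xi$ is independent of the other patterns, with probability $1-o(1/N)$ we have
\[
|P\xi|^2\ge(1-\alpha p-2\epsilon)N,\qquad |\xi\cdot x|\le N^{1/8},\qquad \max_{\mu<M}|\xi^\mu\cdot P\xi|\le N^{3/4}.
\]
Then all gaps of $y$ are nonnegative. Indeed the new constraint holds by construction, the gaps in $[0,\delta]$ do not move, and the others move by $o(1)$.

We have $e\cdot y=e\cdot x$ and $|y|\le1+|w|^2/2$. Applying Eq.~\eqref{KKT} to the pairs $(x,x')$ and $(x',y)$ gives
\beq
\frac\lambda2|x-x'|^2\le e\cdot(x-x')\le\frac{\lambda'}2|w|^2 .
\eeq
Also $\lambda'/\lambda\le1+\epsilon$ with probability $1-o(1/N)$. The exceptional events contribute $o(1)$ to $\Delta_N$. Letting $\epsilon\to0$, we obtain $\limsup\Delta_N\le\psi/(1-\alpha p)$.

\subsection{The lower bound for all costs}
The idea is that a finite response forces about $\alpha pN$ gaps to stay near zero. Only $(1-\alpha p)N$ directions are then left to accommodate new constraints.

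Suppose that $\Delta_N\to\Delta<\infty$ along a subsequence. All instances below are SAT w.h.p., by the previous subsection. We will use that, for unit vectors $v,v'$ independent of $\xi^\nu$,
\beq
\PP\big(\text{exactly one of }h_\nu(v),h_\nu(v')\text{ is negative}\big)\le|v-v'| . \label{cross}
\eeq
Indeed, this event requires $|\xi^\nu\cdot(v+v')-2\sigma|\le|\xi^\nu\cdot(v-v')|$. The two Gaussian variables here are independent, and the first has variance at least $3$ when $|v-v'|\le1$.

\emph{Essential constraints.} Call $\nu$ essential if $h_\nu(x^{(\nu)})<0$. Since $\E|x_M-x^{(\nu)}|^2=O(1/N)$, w.h.p.\ $|x_M-x^{(\nu)}|\le N^{-1/3}$. Also $|h_\nu(x^{(\nu)})|\ge N^{-1/4}$ w.h.p. Lemma~\ref{shift} with $r=N^{-1/3}$ therefore gives
\beq
\PP\big(\nu\text{ is essential and }h_\nu(x_M)>N^{-1/4}\big)\to0 . \label{ess}
\eeq
For $\nu\neq\nu'$, let $\hat x$ be the ground state after these two patterns are resampled. By Eqs.~\eqref{ES} and \eqref{cross}, the events that $\nu$ and $\nu'$ are essential agree w.h.p.\ with $\{h_\nu(\hat x)<0\}$ and $\{h_{\nu'}(\hat x)<0\}$. Given $\hat x\neq0$, these are independent and have probability $p$. By Chebyshev's inequality, the essential fraction of any fixed extensive set of constraints tends to $p$.

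\emph{Three instances.} Fix a small $t>0$ and put $k=\lfloor tN\rfloor$. Take three instances that share the first $M-k$ patterns and have independent last blocks. Call their ground states $x,x',x''$ and put $u=x-x'$. By Eq.~\eqref{ES},
\beq
\E|u|^2\le2t\Delta+o(1). \label{uup}
\eeq
Let $\EE$ be the set of shared constraints that are essential in the third instance, so that $|\EE|/N\to(\alpha-t)p<1$. Let $C\subset\EE$ consist of those whose gaps at both $x$ and $x'$ lie in $[0,N^{-1/4}]$. By Eqs.~\eqref{ES} and \eqref{cross}, a shared constraint is essential in one instance and not in another with probability $O(\sqrt t)+o(1)$. Together with Eq.~\eqref{ess} and Markov's inequality, this gives
\beq
|\EE\setminus C|\le t^{1/4}N \label{adm}
\eeq
with probability at least $1-O(t^{1/4})-o(1)$.

\emph{The free directions.} Let $B$ be a fixed set of at most $N$ rows. The determinant of $\Xi_B\Xi_B^T$ is a product of independent variables $\chi^2_j$ with $N-|B|<j\le N$. Since $\E(\chi_j^2)^{-1/4}\le Kj^{-1/4}$, we have $\E\det(\Xi_B\Xi_B^T/N)^{-1/4}\le e^{KN}$. By Markov's inequality and a union bound, w.h.p.\ $\det(\Xi_B\Xi_B^T/N)\ge e^{-KN}$ for all such $B$. All singular values are at most $K\sqrt N$, so each $\Xi_B$ has only $O(N/\ln N)$ singular values below $N^{3/8}$.

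Let $L_B$ be the span of the kernel of $\Xi_B$ and of the right singular vectors for these small singular values. Its dimension is $N-|B|+o(N)$. Since $|\Xi_Cu|\le\sqrt M\,N^{-1/4}$, the vector $u$ is within $O(N^{-1/8})$ of $L_C$.

Let $G$ be the $2k\times N$ matrix formed by the last blocks of the first two instances. It is independent of $\EE$ and of all $L_B$ with $B\subset\EE$. At most $\exp[O(t^{1/4}\ln(1/t))N]$ subsets of $\EE$ satisfy Eq.~\eqref{adm}. We bound the norm of $G$ on each corresponding subspace and take a union bound. On the event \eqref{adm}, w.h.p.
\beq
|Gu|\le\big(\sqrt{1-\alpha p}+\eta(t)\big)\sqrt N\,|u|+o(\sqrt N),
\eeq
where $\eta(t)\to0$ as $t\to0$.

On the other hand, a pattern $\xi$ in the last block of the first instance satisfies $\xi\cdot u\ge\sigma-\xi\cdot x'$, and this block is independent of $x'$. The symmetric statement holds for the second block. The law of large numbers gives $|Gu|^2\ge2tN(\psi-o(1))$ w.h.p. Comparing with Eq.~\eqref{uup},
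\[
2t\Delta\ \ge\ \big(1-O(t^{1/4})\big)\,\frac{2t\psi}{\big(\sqrt{1-\alpha p}+\eta(t)\big)^2}.
\]
Dividing by $2t$ and letting $t\to0$ completes the proof of Theorem~\ref{below}.

\section{The glassy phase}

\subsection{Macroscopic rearrangements}
We prove Theorem~\ref{above}(a). Put $\epsilon=(p-1/\alpha)/5$. Choose $\delta>0$ so that $\Phi(\sigma-\delta)\ge p-\epsilon$ and so that, on the event of Lemma~\ref{count}, no unit vector has more than $(1/\alpha+\epsilon)M$ gaps in $[0,\delta]$. Then choose $0<r_0<1$ with $2|\sigma|r_0^2\le\delta$ and $\exp[-\epsilon\delta^2/(8r_0^2)]\le1/4$.

Among the last $k$ constraints, at least $(p-2\epsilon)k$ have $h_j(v)\le-\delta$, except with probability $e^{-2\epsilon^2k}$. The gaps of $x_M$ are exchangeable. Hence, if $x_M\ne0$, at most $(1/\alpha+2\epsilon)k$ of its last $k$ gaps lie in $[0,\delta]$, except with probability $e^{-2\epsilon^2k}+2e^{-N}$.

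Outside these exceptions, at least $\epsilon k$ of the last constraints have both $h_j(v)\le-\delta$ and $h_j(x_M)>\delta$. By Lemma~\ref{shift} and a union bound over subsets, this happens together with $|x_M-v|\le r_0$ with probability at most $2^k4^{-k}$. Since $k=O(N)$, the total is at most $5e^{-ck}$, as claimed.

Taking $k$ large and fixed in Eq.~\eqref{ES}, we see that $\Delta_N$ is of order $N$ for every cost whenever $\alpha>\alpha_c$ and the problem is SAT w.h.p.

\subsection{The size of the rearrangements}
The radius $r_0$ obtained above is exponentially small in $1/\tau$. To prove Theorem~\ref{above}(b), we show that an accurate predictor can be refined repeatedly, halving the error each time, until $r_0$ is reached.

A $k$-predictor is also a $k'$-predictor for $k'<k$, so we may assume $k=o(N)$. We call the first $M-k$ constraints old and the others new. From now on $\tau$ is small and fixed, and constants in $O(\cdot)$ depend only on $\sigma$. Put
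\beq
\Lambda=\ln(1/\tau),\qquad A=2\sqrt\Lambda,\qquad r=\tau/\Lambda^3,\qquad W_\rho(h)=\Big(1-\frac{8Ah}{\rho}\Big)\mathbf 1\{h\le4A\rho\}.
\eeq
For $h\ge0$ we have $1-32A^2\le W_\rho(h)\le1$ and $W_\rho(h)\ge1-8Ah/\rho$. Call a unit vector $y$ \emph{$\rho$-rigid} if its old gaps are nonnegative and
\beq
\sum_{\mu\ \rm old}W_\rho(h_\mu(y))\ge(1+\tau/2)N .
\eeq
Roughly, such a point has more than $N$ gaps that are much smaller than $\rho$.

The next lemma says that rigid points have little room to move. It uses Subag's observation that averaging over nearly orthogonal replicas improves concentration \cite{Su}. Ramsey's theorem enters as in \cite{GK}.

\begin{lemma}\label{rigid}
For each fixed $0<\rho\le r$ there is $n$ such that, w.h.p., no ball of radius $\rho$ contains $n$ points that are $\rho$-rigid and have mutual distances greater than $\rho/2$.
\end{lemma}

\emph{Proof.} Here $\Xi$ and $h$ refer to the old constraints. Define
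\[
U(s)=(1-2As)\mathbf 1\{s\le2A\},\qquad V(z)=(z^2-1)\mathbf 1\{|z|\le A\},
\]
and let $\HH$ be the set of nonnegative vectors $s$ with $\sum_\mu U(s_\mu)\ge(1+\tau/2)N$. For $\ell\in[\rho/4,2\rho]$ we have $U(h/\ell)\ge W_\rho(h)$. Thus $h(y)/\ell\in\HH$ for every $\rho$-rigid $y$.

For $s\ge0$, $z\in\R$ and $A\ge2$,
\beq
(z-s)^2\ge V(z)+U(s). \label{dual}
\eeq
If $|z|\le A$, this follows from $(z-s)^2\ge z^2-2As$ when $s\le2A$, and from $(z-s)^2\ge A^2$ otherwise. If $|z|>A$, only $s<1/(2A)$ needs checking, and then $(z-s)^2\ge1$.

For real $\beta$, the inequalities $(z^2-1)(\cosh\beta z-\cosh\beta)\ge0$ and $\cosh\beta\le e^{\beta^2/2}$ give
\[
\E V(\beta+Z)=e^{-\beta^2/2}\int_{-A}^A(z^2-1)\cosh(\beta z)\gamma(z)\,dz\ \ge\ -2A\gamma(A)=-O(A\tau^2).
\]
We sum Eq.~\eqref{dual} over the coordinates and apply Hoeffding's inequality to the terms $V$. For large $N$, uniformly over vectors $\beta$, this gives $\E\dist(\beta+g,\HH)\ge(1+\tau/5)\sqrt N$. Gordon's comparison then gives
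\beq
\E\min_{|w|=1}\dist(\beta+\Xi w,\HH)\ge\tau\sqrt N/5 . \label{one}
\eeq

For an integer $l\ge2$, let $\Psi_\beta$ be the minimum of $l^{-1}\sum_{i\le l}\dist(\beta+\Xi w_i,\HH)$ over matrices of operator norm at most $2$ with unit columns $w_1,\dots,w_l$. Its mean is at least $\tau\sqrt N/5$ by Eq.~\eqref{one}. It is a $2/\sqrt l$-Lipschitz function of $\Xi$ in the Frobenius norm. Hence
\[
\PP(\Psi_\beta\le\tau\sqrt N/10)\le e^{-l\tau^2N/800}.
\]
Take a net of mesh $\tau\sqrt N/20$ in the ball $|\beta|\le K\sqrt N/\rho$. Its size is exponential in $N$, with a rate independent of $l$. For large fixed $l$, therefore, w.h.p.\ $\Psi_\beta>\tau\sqrt N/10$ on the whole net.

Suppose that $n$ points as in the statement exist. If $n$ is large, Ramsey's theorem provides $l$ of them, $y_1,\dots,y_l$, whose distances are all as close as we wish to a common value $\sqrt2\,\ell$, with $\ell\in[\rho/4,2\rho]$. Let $\bar y$ be their mean. The Gram matrix of the vectors $y_i-\bar y$ is then close to $\ell^2(\delta_{ij}-1/l)$. Hence $|y_i-\bar y|/\ell\in[1-1/l,1]$, and the columns $w_i=(y_i-\bar y)/|y_i-\bar y|$ form a matrix of norm at most $2$.

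Let $\beta$ be the net point nearest to $h(\bar y)/\ell$. Since $h(y_i)/\ell\in\HH$, we get $\Psi_\beta\le\tau\sqrt N/20+\|\Xi\|/l$. For large $l$ this is a contradiction. $\square$

We next show that a ground state is rigid at every scale at which it can be predicted.

\begin{lemma}\label{isrigid}
Let $v$ be a $k$-predictor. There is an event $\mathcal B$ of probability at most $\tau^6$ with the following property. For each fixed $0<\rho\le r$ and each $k$-predictor $v'$,
\[
\PP\big(\mathcal B^c,\ |x_M-v|\le r,\ |x_M-v'|\le\rho,\ x_M\text{ is not $\rho$-rigid}\big)\to0 .
\]
\end{lemma}

\emph{Proof.} For a new constraint $j$, let $y^j$ be the ground state without $j$ of the problem restricted to the cap $|y-v|\le r$. It is independent of $\xi^j$. If $|x_M-v|\le r$, then $y^j$ exists, and either it equals $x_M$ or it violates $j$. In both cases $h_j(y^j)\le h_j(x_M)$.

By Eq.~\eqref{gap}, the conditions $h_j(v)>12Ar$ and $h_j(y^j)\le4Ar$ require $g_j\cdot w\le-2Ar$. This has probability at most $e^{-2A^2}=\tau^8$. Let $\mathcal B$ be the event that more than $\tau^2k$ new constraints satisfy both conditions. By Markov's inequality, $\PP(\mathcal B)\le\tau^6$.

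The fraction of new constraints with $h_j(v)\le12Ar$ tends to $p+O(Ar)$. On $\mathcal B^c\cap\{|x_M-v|\le r\}$ we therefore have, w.h.p.,
\beq
\#\{j\text{ new}:h_j(x_M)\le4Ar\}\le(p+O(\Lambda r))\,k. \label{few}
\eeq

Now put $a_j=h_j(v')$. For new $j$ with $a_j\le-\Lambda r$, set $\delta_j=32\Lambda\rho^2/|a_j|$. Note that $\delta_j\le32r\le4Ar$. Let $n=\lceil\tau^2k\rceil$. By Lemma~\ref{shift}, the probability that $|x_M-v'|\le\rho$ while $n$ of these gaps exceed their $\delta_j$ is at most $\binom kn\tau^{4n}\le(3\tau^2)^n\to0$.

So w.h.p., on the event considered, at least $(p-O(\Lambda r))k$ new constraints have $a_j\le-\Lambda r$ and $h_j(x_M)\le\delta_j$. By Eq.~\eqref{few}, only $O(\Lambda r)k$ other new constraints have $W_\rho\ne0$. By the law of large numbers, $k^{-1}\sum_{a_j\le-\Lambda r}1/|a_j|=O(\Lambda)$ w.h.p. Therefore
\beq
\frac1k\sum_{j\ \rm new}W_\rho(h_j(x_M))\ \ge\ p-O(A\Lambda^2\rho)-O(A^2\Lambda r)\ \ge\ p-O(\tau/\sqrt\Lambda).
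\eeq
By exchangeability, the average of this bounded function over the old constraints differs from its average over the new ones by $o(1)$ in probability. Since $\alpha p=1+\tau$, the ground state is $\rho$-rigid when $\tau$ is small. $\square$

To conclude, put $\rho_i=2^{-i}r$. We build lists $\mathcal L_i$ of $k$-predictors whose lengths do not depend on $N$, starting from $\mathcal L_0=\{v\}$. By Lemma~\ref{rigid}, w.h.p.\ the $\rho_i$-rigid points within distance $\rho_i$ of $\mathcal L_i$ are covered by a bounded number of balls of radius $\rho_{i+1}$ centered on the sphere. Let $\mathcal L_{i+1}$ be the list of their centers. They depend only on $\mathcal L_i$ and on the old patterns, and they can be chosen measurably because the sets involved are semialgebraic.

By Lemma~\ref{isrigid} and induction, on $\mathcal B^c\cap\{|x_M-v|\le r\}$ the ground state is w.h.p.\ within $\rho_i$ of $\mathcal L_i$, for each fixed $i$. Choose $i$ with $\rho_i\le r_0$. Part (a) gives
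\[
\PP(|x_M-v|\le r)\le\tau^6+5|\mathcal L_i|e^{-ck}+o(1).
\]
Since $k\to\infty$, this proves Theorem~\ref{above}(b).

\subsection{The matching bound for the quadratic cost}
We prove Theorem~\ref{quad}(a). We construct a nearly optimal point by message passing and round it to an allowed one, in the spirit of \cite{ES}. We then confine all better points by applying Gordon's comparison conditionally on the iterates, following the strategy of \cite{Ce}.

\emph{The iteration.} Put $s=4p\tau/\gamma(\sigma)$ and
\beq
f_0(z)=\max\{\sigma-z,\ (\sigma+s-z)/2,\ 0\},\qquad f=f_0+\tau^3 .
\eeq
The function $f_0$ differs from $(\sigma-z)_+$ only on $|z-\sigma|<s$, where its slope is $-1/2$. Direct expansion gives
\beq
\begin{aligned}
\alpha\E f'(Z)^2&=1-\tau+O(\tau^2)<1, &\qquad b:=\alpha\E f'(Z)&=-1+O(\tau),\\
\E f(Z)^2&=\psi+O(\tau^3), &\qquad \E f(Z)[Z+f(Z)-\sigma]&=O(\tau^3).
\end{aligned}\label{mom}
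\eeq
Since $\psi<p$, we can define $m>0$ by $m^2=1-\alpha\E f(Z)^2$. Starting from $x^0=e$ and $f^{-1}=0$, iterate
\beq
z^i=\Xi x^i-f^{i-1},\qquad f^i=f(z^i),\qquad x^{i+1}=me+\frac1N\Xi^Tf^i-bx^i . \label{AMP}
\eeq
Functions and scalars act on vectors entrywise.

State evolution \cite{Bo,BM} states that, for fixed $t$, the empirical law of the rows of $(z^0,\dots,z^t)$ converges in probability, with its second moments, to a centered Gaussian vector $(Z_0,\dots,Z_t)$. Its covariance is $Q_{ij}=\lim x^i\cdot x^j$, where
\beq
Q_{00}=1,\qquad Q_{0,j+1}=m,\qquad Q_{i+1,j+1}=m^2+\alpha\E f(Z_i)f(Z_j). \label{SE}
\eeq
In particular $Q_{ii}=1$. The matrix $Q$ is nondegenerate by induction, because the variables $f(Z_i)$ are linearly independent when the $Z_i$ have full joint support.

The Hermite expansion of $f$ and the bound $1-q^n\le n(1-q)$ give $1-Q_{i,i+1}\le\alpha\E f'(Z)^2\,(1-Q_{i-1,i})$. We can thus fix $t$ such that w.h.p.
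\beq
|x^{t+1}-x^t|\le\tau^4,\qquad |f^t-f^{t-1}|\le\tau^4\sqrt N. \label{conv}
\eeq

\emph{Rounding.} We have $h(x^t)=z^t+f^{t-1}-\sigma\ge\tau^3+f^{t-1}-f^t$. We claim that w.h.p.\ some $w$ with $|w|\le2\tau^4$ satisfies $h(x^t+w)\ge\tau^3/2$. Otherwise, separation of convex sets gives a unit vector $y\ge0$ in $\R^M$ with
\[
2\tau^4|\Xi^Ty|<y\cdot\big(\tau^3/2-h(x^t)\big)\le\tau^4\sqrt N-\tau^3|y|_1/2 .
\]
Thus $|y|_1\le2\tau\sqrt N$ and $|\Xi^Ty|<\sqrt N/2$. For a standard Gaussian $g\in\R^M$, all unit vectors with this bound on $|y|_1$ satisfy, w.h.p.,
\[
|g\cdot y|\le\tau^{-1/2}|y|_1+\Big(\sum_\mu(|g_\mu|-\tau^{-1/2})_+^2\Big)^{1/2}\le\sqrt N/4 .
\]
Gordon's comparison for $\Xi^T$, with $Y=\{0\}$, then excludes $|\Xi^Ty|<\sqrt N/2$. This proves the claim.

The norm of $x^t+w$ is $1+O(\tau^4)$, so normalizing it gives an allowed point. Hence w.h.p.\ the problem is SAT and
\beq
e\cdot x_M\ge m-\tau^3 . \label{energy}
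\eeq

\emph{Confinement.} We show that w.h.p.\ every allowed $y$ with $e\cdot y\ge m-\tau^3$ is within $O(\tau)$ of $x^t$. Put $u=y-x^t$ and $\ell=|u|$, and suppose that $\ell\ge\tau$. By Eqs.~\eqref{AMP} and \eqref{conv},
\[
\frac1Nf^t\cdot[h(y)-h(x^t)]=(1+b)\,x^t\cdot u-m\,e\cdot u+O(\tau^4).
\]
Here $x^t\cdot u=-\ell^2/2+o(1)$ and $e\cdot u\ge-\tau^3-o(1)$. Using Eq.~\eqref{mom}, we find a constant $K_1=K_1(\sigma)$ such that $f_0(z^t)\cdot h(y)\le K_1\tau\ell^2N$. Define
\beq
\HH_\ell=\{h\ge0:\ f_0(z^t)\cdot h\le2K_1\tau\ell^2N\},
\eeq
and let $\HH_\ell^+$ be its closed neighborhood of radius $\tau^3\sqrt N$.

Condition on $x^i$ and $z^i$ for $i\le t$. Let $\mathcal X$ be the span of $x^0,\dots,x^t$ and $\mathcal Y$ the span of $f^0,\dots,f^{t-1}$. The conditioning reveals exactly $\Xi$ on $\mathcal X$ and $\Xi^T$ on $\mathcal Y$. By Eq.~\eqref{AMP}, $\Xi^T\mathcal Y\subset\mathcal X$. Hence $\Xi$ maps $\mathcal X^\perp$ into $\mathcal Y^\perp$, and this restriction is conditionally a standard Gaussian matrix \cite{Bo,BM}.

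Write $u=\sum_{i\le t}c_ix^i+w$, with $w\in\mathcal X^\perp$ and $\omega=|w|$. Then $h(y)=h^c+\Xi w$, where
\[
h^c=z^t+\sum_ic_iz^i+f^{t-1}-\sigma+\zeta,\qquad \zeta=\sum_{i\ge1}c_if^{i-1}\in\mathcal Y .
\]
By Eq.~\eqref{SE}, $|\zeta|^2/N\le c^TQc+o(1)$. Since $Q$ is nondegenerate and $|y|=1$, the pair $(c,\omega)$ is within $o(1)$ of the compact set on which
\[
Z'=Z_t+\sum_ic_iZ_i+\omega Z_*
\]
has variance one. Here $Z_*$ is an independent standard Gaussian variable.

By a finite net of this set and the bound $\|\Xi\|\le K\sqrt N$, it suffices to treat a fixed pair $(c,\omega)$ in it. We redefine $\ell^2=c^TQc+\omega^2$ and assume $\ell\ge K_2\tau$, with $K_2=K_2(\sigma)$ large. We must show that w.h.p.\ no $w\in\mathcal X^\perp$ of norm $\omega$ has $h^c+\Xi w\in\HH_\ell^+$.

Let $g$ be standard Gaussian in $\mathcal Y^\perp$ and put $z'=z^t+\sum_ic_iz^i+\omega g$. If $h-h^c\in\mathcal Y^\perp$, orthogonality gives
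\[
|h-h^c-\omega g|^2=|h-(z'+f^{t-1}-\sigma)|^2-|\zeta|^2 .
\]
We apply Gordon's comparison with target set $(\HH_\ell^+-h^c)\cap\mathcal Y^\perp$. By the last identity, it is enough that $\dist(z'+f^{t-1}-\sigma,\HH_\ell^+)/\sqrt N$ exceed $\ell$ by a positive constant w.h.p. Replacing $f^{t-1}$ by $f_0(z^t)$ and $\HH^+_\ell$ by $\HH_\ell$ changes this quantity by $O(\tau^3)$. It therefore suffices to prove that w.h.p.
\beq
\frac1N\dist\big(z'+f_0(z^t)-\sigma,\HH_\ell\big)^2\ge\ell^2+\kappa\ell^3 \label{goal}
\eeq
for some $\kappa=\kappa(\sigma)>0$.

The empirical law of $(z^t,z')$ tends to that of $(Z,Z')$, where $Z'=qZ+\sqrt{1-q^2}\,\tilde Z$, $q=1-\ell^2/2$, and $\tilde Z$ is an independent standard Gaussian variable. Put $R=Z'+f_0(Z)-\sigma$. For $L>2$,
\[
\min_{h\ge0}\big[(h-R)^2+2Lf_0(Z)h\big]=R^2-(R-Lf_0(Z))_+^2\ge0 .
\]
We discard the region $|Z-\sigma|\le s$. Up to $o(1)$, the left side of Eq.~\eqref{goal} is then at least $\alpha(I_1-I_2+I_3)-4LK_1\tau\ell^2$, where
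\begin{align*}
I_1&=\E[(Z'-Z)^2;\,Z<\sigma-s]\ \ge\ \Phi(\sigma-s)\,\ell^2,\\
I_2&=\E[(Z'-Z-L(\sigma-Z))_+^2;\,Z<\sigma-s]\ \le\ K\ell^3/(L-2),\\
I_3&=\E[(\sigma-Z')_+^2;\,Z>\sigma+s]\ \ge\ \kappa_0\ell^3 ,
\end{align*}
with $K$ and $\kappa_0>0$ depending only on $\sigma$.

The first bound uses $\E[Z^2;Z<\theta]\ge\Phi(\theta)$ for $\theta<0$. For the second, note that $Z'-Z\le\ell(|\sigma|+|\tilde Z|)+2(\sigma-Z)$ when $Z<\sigma$, and integrate over $Z$ using $\gamma\le1$. For the third, take $K_2$ large enough that $s\le\ell$. For small $\ell$, the event $\{Z-\sigma\in[\ell,2\ell],\ \tilde Z<-5\}$ has probability of order $\ell$ and implies $Z'\le\sigma-\ell$. For the remaining $\ell\le2$, we use that $\E[(\sigma-Z')_+^2;Z>\sigma+\ell]$ is continuous and positive.

Finally, $\alpha\Phi(\sigma-s)=1-O(\tau)$. Choosing first $L$ and then $K_2$ large gives Eq.~\eqref{goal}, which proves the confinement.

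Apply the confinement to the instance formed by the first $M-k$ constraints. It has the same $\alpha$, hence the same $m$. Both $x_M$ and $x_{M-k}$ are allowed in it and satisfy Eq.~\eqref{energy}. They are therefore within $O(\tau)$ of each other, which proves Theorem~\ref{quad}(a).

\subsection{Isostaticity}
We prove Theorem~\ref{quad}(b). For $\alpha>\alpha_c$, Eq.~\eqref{F} shows that $F$ has a strict positive maximum at some $\rho_*<1$. By Lemma~\ref{RS}(i) and (ii), w.h.p.\ some $y_*$ with nonnegative gaps and $|y_*|\le\rho_*$ has $e\cdot y_*>e\cdot x$ for all allowed $x$.

Almost surely, every set $C$ of at most $N$ patterns is linearly independent, and the solution of $\Xi_Cy=\sigma$ in their span does not have norm one. Thus at any unit vector $x$, the patterns with zero gap together with $x$ are linearly independent. In particular there are at most $N-1$ zero gaps. It also follows that a local minimum $x$ satisfies Eq.~\eqref{KKT}, with $f_\mu\ge0$ and $\lambda$ of either sign. Taking $y=y_*$ shows that $\lambda<0$.

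If $x$ had fewer than $N-1$ zero gaps, the unit vectors on which these gaps vanish would form a sphere of positive dimension. Its points $y\ne x$ near $x$ are allowed, and Eq.~\eqref{KKT} gives $e\cdot(x-y)=\lambda|x-y|^2/2<0$. This contradicts local minimality.

\section{Conclusions}
We have bounded the stability of the ground state under negative Gaussian perceptron constraints, uniformly over all lower semicontinuous costs that do not depend on the patterns. No such cost keeps the ground state stable beyond the line $\alpha\Phi(\sigma)=1$ found in \cite{SU}. Below the line, the quadratic cost has exactly the smallest possible limiting response. Just above it, the quadratic cost gives $1-x_M\cdot x_{M-k}$ of order $\tau^2$, up to logarithms, for $1\ll k\ll N$, and no other cost improves the exponent.

We have not removed the factor $\ln^3(1/\tau)$ between the two bounds. Our results concern the sensitivity of the ground state and do not identify the pattern of replica symmetry breaking. The conjecture of \cite{SU} that the isostatic phase has the critical exponents of jamming is also not addressed here.

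\end{document}
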